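\documentclass{autart}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ee}{{\rm e}}

\begin{document}

\begin{frontmatter}

\title{Exact Stopping in Stochastic Source Seeking at Arbitrary Gains for Circular and Elliptical Level Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stochastic source seeker of Lin, Song, You and Krstic is known to linger near the source when it starts nearby and its perturbation is fast. We ask whether it can actually stop there. For zero bias velocity and any locally Lipschitz, strictly radially decreasing field that is bounded below, we prove that the vehicle center converges almost surely to the source. This holds for every initial condition, all positive gains and every perturbation time scale. No averaging is used: the closed loop has an explicit Lyapunov function that is nonincreasing whatever the heading does. The same controller almost surely fails to stop if the bias is nonzero or the level sets are noncircular ellipses. With an adaptive sensor distance we recover global exact convergence for concentric, homothetic elliptical level sets of unknown shape and profile. For quadratic fields, two additional filter states can replace the movable sensor. Fields that are unbounded below, including quadratic ones, are covered from every initial position if the washout filter is initialized from four readings. Convergence is exponential when the profile has nonzero slope at the limiting level. For circular level sets we determine the order of the rate.
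\end{abstract}

\end{frontmatter}

\section{Introduction}
In \emph{source seeking}, a vehicle has to find the maximum of an unknown scalar field from readings taken along its own path. When the vehicle is nonholonomic and does not know its position, a standard tool is \emph{extremum seeking} (ES). The first designs tuned the forward velocity \cite{Zhang} or the angular velocity \cite{Cochran} with a sinusoidal perturbation, and Liu and Krstic \cite{Liu} replaced the sinusoid by colored noise. These vehicles keep traveling after they have found the source.

To make the vehicle settle, Ghods and Krstic \cite{Ghods} set the forward velocity equal to a bias $V_c$ plus a multiple of the high-pass filtered reading. Lin, Song, You and Krstic \cite{Lin} gave the stochastic version and treated quadratic fields with circular or elliptical level sets. Their theorems are local and concern the limit in which the correlation time $\varepsilon$ of the noise vanishes. In a circular field and for small $|V_c|$, they find an attractor whose distance from the source is proportional to $|V_c|$. The value $V_c=0$, at which their polar coordinates are singular, is excluded. They also point out that the stop seen in their simulations is only apparent.

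This suggests a question about the original stochastic system, at a fixed $\varepsilon$ and over infinite time. \emph{When does the vehicle really stop, and from where?} By a stop we mean convergence of the vehicle center. The perturbation is never turned off, so the vehicle goes on swiveling. Our answers are as follows.

\begin{enumerate}
\item With $V_c=0$, the unmodified controller of \cite{Lin} almost surely stops at the source of any strictly radially decreasing field that is bounded below. There is no restriction on the initial condition, the positive gains or $\varepsilon$ (Theorem~\ref{thm:main}, case A).
\item In any field, that controller can stop only if $V_c=0$ and the field is constant on the circle swept by the sensor (Theorem~\ref{thm:nec}).
\item If the sensor distance is adjustable, the sensor can learn to sweep a level curve. This gives the same global result for any strictly decreasing, bounded below function of an unknown positive definite quadratic form (Theorem~\ref{thm:main}, case B). For quadratic fields a fixed sensor suffices (case C).
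\item In a circular field with nonzero slope on the sensor circle, the almost sure decay rate is of the order of the smaller of the loop gain and $1/\varepsilon$ (Theorem~\ref{thm:rate}).
\end{enumerate}
All fields are assumed locally Lipschitz. When the field is unbounded below, as quadratic fields are, we need one inequality on the initial filter state. It can be met from any position using four readings (Corollary~\ref{cor:init}).

Later ES work has enlarged the region of attraction or removed the residual error, mostly through averaging. Yang, Dong and Zhou \cite{Yang} obtain semi-global practical convergence for the same vehicle in general single-peak fields, at sufficiently high frequency. Wang \cite{Wang} obtains local and semi-global practical results under torque control in radial fields. Abdelgalil and Poveda \cite{Abdelgalil} prove global practical stability of Lie bracket ES. Exact convergence has been achieved with a known optimal value \cite{Grushkovskaya}, with an adaptive dither \cite{Suttner}, and with a decaying perturbation and growing demodulation gain \cite{Yilmaz}. Several of these works allow more general fields than we do. For our class of fields, we get convergence that is both global and exact with constant gains, an unknown peak value and no separation of time scales.

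Some ingredients have precedents. A sensor moved by a servo is used in \cite{Servo}. Our shape update is a continuous-time relative of covariance matrix adaptation \cite{Hansen}. An idealized version of that method was analyzed on monotone transforms of quadratics in \cite{Akimoto}, and the trace at fixed determinant measures progress in \cite{Glasmachers}. The step from convergence to exponential convergence is the classical persistent excitation argument \cite{Anderson}. The new ingredient is an exact reduction of each closed loop to one planar system, which has a Lyapunov function with an exponential weight in the filter state.

Section~\ref{sec:problem} gives the model and the control schemes. Section~\ref{sec:stability} derives the planar system and the main results. Section~\ref{sec:examples} works out examples. The estimates of convergence rates are in the appendices.

\section{Problem Description and Control Scheme}\label{sec:problem}
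\subsection{Problem Description}
Let $u(\theta)=(\cos\theta,\sin\theta)^T$, and abbreviate $u=u(\theta)$ and $u_2=u(2\theta)$. The center $r_c$, heading $\theta$ and sensor position $r_s$ obey
\begin{equation}
\dot r_c=vu,\qquad \dot\theta=\psi,\qquad r_s=r_c+\ell u .
\end{equation}
The sensor distance $\ell$ is a constant $R>0$, except in Scheme B below. The vehicle measures $J=f(r_s)$. We write $|x|_Q^2=x^TQx$.

\begin{assum}\label{as:field}
The field $f$ is locally Lipschitz and has the form $f(r)=F(|r-r^*|_Q^2)$. The matrix $Q$ is symmetric positive definite, and $F:[0,\infty)\to\mathbb R$ is continuous and strictly decreasing.
\end{assum}
The source $r^*$, the shape $Q$ and the profile $F$ are unknown. We call the field \emph{circular} if $Q=I$, and \emph{quadratic} if $F(\rho)=f^*-\rho$. Let $F_\infty=\inf F\ge-\infty$. A nonnegative intensity always has $F_\infty>-\infty$.

We extend $F$ by $F(\rho)=F(0)-\rho$ for $\rho<0$. It then has a continuous, strictly decreasing inverse
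\[
\sigma=F^{-1}:(F_\infty,\infty)\to\mathbb R .
\]

\subsection{Control Scheme}
Fix $a,g,\varepsilon,b,h>0$ and $c\ge0$, and put
\[
\beta=b/R,\qquad k=\beta/h .
\]
All three schemes use the steering law and washout filter of \cite{Lin}:
\begin{equation}\label{eq:common}
\dd\theta=a\,\dd\eta+c\xi\sin\eta\,\dd t,\qquad
\dd\eta=-\frac{\eta}{\varepsilon}\dd t+\frac{g}{\sqrt\varepsilon}\dd W,\qquad
\dot z=h\xi .
\end{equation}
Here $W$ is a standard Brownian motion, $z$ is the filter state and $\xi$ is the filter output.

\emph{Scheme A} is the controller of \cite{Lin}:
\begin{equation}\label{eq:A}
\ell=R,\qquad \xi=J-z,\qquad v=V_c+b\xi .
\end{equation}

\emph{Scheme B} keeps the sensor on an ellipse about the vehicle center:
\begin{equation}\label{eq:B}
\ell=(u^TS^{-1}u)^{-1/2},\quad \xi=J-z,\quad v=\beta\ell\xi,\quad
\dot S=\beta\xi\,(2\ell^2uu^T-S).
\end{equation}
The matrix $S(0)$ is symmetric positive definite with determinant $R^4$. The area of the ellipse is conserved, because
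\begin{equation}\label{eq:det}
\frac{\dd}{\dd t}\log\det S=\beta\xi\,(2\ell^2u^TS^{-1}u-2)=0 .
\end{equation}

\emph{Scheme C} has a fixed sensor, a state $m\in\mathbb R^2$ and an arbitrary gain $\gamma>0$:
\begin{equation}\label{eq:C}
\ell=R,\quad \xi=J+\gamma|u_2-m|^2-z,\quad v=b\xi,\quad \dot m=\beta\xi\,(u_2-m).
\end{equation}

Schemes B and C need no compass. Integrating the commanded angular velocity gives $\theta$ up to a constant, and this constant only rotates the coordinate frame.

The angle $\hat\theta=\theta-a\eta$ satisfies $\dot{\hat\theta}=c\xi\sin\eta$. For each continuous path of $\eta$, every closed loop is therefore a locally Lipschitz ordinary differential equation with a unique maximal solution. Initial conditions are deterministic.

\section{Stability Analysis}\label{sec:stability}
We treat three cases together, all under Assumption~\ref{as:field}.
\begin{itemize}
\item \emph{Case A:} Scheme A with $V_c=0$, in a circular field with any profile.
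\item \emph{Case B:} Scheme B, with any $Q$ and any profile.
\item \emph{Case C:} Scheme C, in a quadratic field with any $Q$.
\end{itemize}

\subsection{An Exact Planar System}
Let $x=r_c-r^*$. In the three cases, let $p$ denote $x$, $(x,S)$ and $(x,m)$, respectively. By (\ref{eq:det}), $S$ ranges over the positive definite matrices with determinant $R^4$. We define functions $\rho(p,\theta)$ and $N(p)$, a constant $N_*$ and a target $p_*$.

In case A, set
\[
\rho=|x+Ru|^2,\qquad N=|x|^2+R^2,\qquad N_*=R^2,\qquad p_*=0 .
\]
In case B, set
\[
\rho=|x+\ell u|_Q^2,\quad N=|x|_Q^2+\tfrac12\tr(QS),\quad
N_*=R^2\sqrt{\det Q},\quad p_*=(0,N_*Q^{-1}).
\]
In case C, write $|u|_Q^2=q_r+2q^Tu_2$, where $q_r=\frac12\tr Q$ and $q\in\mathbb R^2$. Set $m_*=-R^2q/\gamma$ and $N_*=R^2q_r-\gamma(1+|m_*|^2)$, so that
\begin{equation}\label{eq:harm}
R^2|u|_Q^2=\gamma|u_2-m_*|^2+N_* .
\end{equation}
Then set
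\[
\rho=|x+Ru|_Q^2-\gamma|u_2-m|^2,\quad
N=|x|_Q^2+\gamma|m-m_*|^2+N_*,\quad p_*=(0,m_*).
\]
In every case let $z_*=F(N_*)$.

\begin{lem}\label{lem:planar}
The following hold in each case.
\par\noindent(i) Along every solution,
\begin{equation}\label{eq:planar}
\dot N=\beta\xi\,(\rho-N),\qquad \dot z=h\xi,\qquad \xi=F(\rho)-z .
\end{equation}
(ii) The sublevel sets of $N$ are compact. Its minimum is $N_*$, attained only at $p_*$.
\par\noindent(iii) The function $\rho(p,\cdot)$ is constant if and only if $p=p_*$, and then it equals $N_*$.
\end{lem}
\begin{pf}
The formula for $\xi$ follows from the definitions. In case A we have $\rho-N=2Ru^Tx$ and $\dot N=2\beta R\xi u^Tx$, which gives all three claims.

In case B,
\[
\dot N=\beta\xi\big(2\ell u^TQx+\ell^2|u|_Q^2-\tfrac12\tr(QS)\big)=\beta\xi(\rho-N).
\]
The eigenvalues of $Q^{1/2}SQ^{1/2}$ are positive and have product $N_*^2$. Their mean is thus at least $N_*$, with equality only for $S=N_*Q^{-1}$. A bound on their mean keeps both away from $0$ and $\infty$. This proves (ii). If $\rho(p,\cdot)$ is constant, comparing the headings $\theta$ and $\theta+\pi$ gives $x=0$. Then $u^TQu/u^TS^{-1}u$ is constant, so $S$ is a multiple of $Q^{-1}$. The determinant forces the multiple to be $N_*$. The converse is immediate.

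In case C, (\ref{eq:harm}) gives
\begin{align*}
\rho-N&=2Ru^TQx+\gamma\big(|u_2-m_*|^2-|u_2-m|^2-|m-m_*|^2\big)\\
&=2Ru^TQx+2\gamma(m-m_*)^T(u_2-m).
\end{align*}
Multiplying by $\beta\xi$ gives $\dot N$. Claim (ii) is clear. Claim (iii) follows by reading off the first and second harmonics in $\theta$. \qed
\end{pf}

The heading enters (\ref{eq:planar}) only through the scalar input $\rho$. For $z>F_\infty$, define
\begin{equation}\label{eq:V}
V=\ee^{kz}(N-N_*)+U(z),\qquad
U(z)=k\int_{z_*}^{z}\ee^{k\zeta}\big(N_*-\sigma(\zeta)\big)\dd\zeta .
\end{equation}
The function $U$ vanishes at $z_*$. It is strictly decreasing to the left of $z_*$, and strictly increasing to $\infty$ on the right. Hence $V\ge0$, and by Lemma~\ref{lem:planar}(ii),
\begin{equation}\label{eq:pd}
V\to0\quad\Longleftrightarrow\quad (p,z)\to(p_*,z_*).
\end{equation}
Since $kh=\beta$, differentiation along (\ref{eq:planar}) gives
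\begin{align}
\dot V&=\beta\ee^{kz}\xi\big[(N-N_*)+(\rho-N)+(N_*-\sigma(z))\big]\notag\\
&=\beta\ee^{kz}\big[F(\rho)-F(\sigma(z))\big]\big[\rho-\sigma(z)\big]\notag\\
&=-\beta\ee^{kz}\,|\xi|\,|\rho-\sigma(z)|\;\le\;0 .\label{eq:Vdot}
\end{align}
This identity holds for every heading signal. Its sign uses only the monotonicity of $F$.

If $F_\infty=-\infty$, the weight $\ee^{kz}$ can degenerate, and high sublevel sets of $V$ may be unbounded. We call an initial condition \emph{admissible} if either $F_\infty>-\infty$, or $F_\infty=-\infty$ and
\begin{equation}\label{eq:adm}
N(p(0))<\int_0^\infty \ee^{-\tau}\sigma\big(z(0)-\tau/k\big)\dd\tau .
\end{equation}
The integral may be $+\infty$. The substitution $\zeta=z(0)-\tau/k$ shows that (\ref{eq:adm}) is equivalent to $V|_{t=0}<U(-\infty)$.

\begin{lem}\label{lem:bounded}
In each case, let the initial condition be admissible and let $\eta$ be any continuous function. Then the solution exists for all $t\ge0$, and $(p,z)$ stays in a compact set. After a finite time $z>F_\infty$. Moreover,
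\begin{equation}\label{eq:xi0}
\lim_{t\to\infty}\int_t^{t+1}|\xi|\,\dd\tau=0 .
\end{equation}
\end{lem}
\begin{pf}
Suppose first that $z(0)\le F_\infty$, which is possible only in cases A and B. As long as $z\le F_\infty$, we have $\xi>0$ and $\int_0^t\xi\le(F_\infty-z(0))/h$. In case B, $\ell^2\le\tr S$ implies $\tr\dot S\le\beta\xi\tr S$, so $S$ and $\ell$ are bounded during this time. In both cases $|\dot x|=\beta\ell\xi$, so $p$ stays in a compact set. Then $\rho$ is bounded and $\xi\ge F(\sup\rho)-F_\infty>0$. Hence $z$ exceeds $F_\infty$ in finite time. It cannot return, since $\dot z>0$ at $z=F_\infty$. We may therefore assume that $z>F_\infty$ throughout.

By (\ref{eq:Vdot}), $U(z)\le V|_{t=0}$, so $z$ is bounded above. It is bounded below either by $F_\infty$ or because $V|_{t=0}<U(-\infty)$. Now (\ref{eq:V}) bounds $N$. Thus $(p,z)$ stays in a compact set, $\xi$ is bounded, and the solution is global.

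Integrating (\ref{eq:Vdot}) gives $\int_0^\infty|\xi||\rho-\sigma(z)|\dd t<\infty$. Fix $\delta>0$. Since $\rho$ is bounded and $F$ is uniformly continuous on compact sets, there is $\delta'>0$ such that $|\xi|\ge\delta$ implies $|\rho-\sigma(z)|\ge\delta'$. So the set of times with $|\xi|\ge\delta$ has finite measure. As $\xi$ is bounded and $\delta$ is arbitrary, (\ref{eq:xi0}) follows. \qed
\end{pf}

\subsection{Stability for Circular and Elliptical Level Sets}
For convergence, we only need the noise to turn the vehicle around from time to time.

\begin{lem}\label{lem:sweep}
Almost surely, for every integer $T\ge1$ and every $\delta>0$, the integers $n\ge0$ with
\begin{equation}\label{eq:sweep}
\max_{0\le\tau\le T}|a\eta(n+\tau)-2\pi\tau|<\delta
\end{equation}
have lower density at least some deterministic $d(T,\delta)>0$.
\end{lem}
\begin{pf}
The stationary Ornstein--Uhlenbeck process is mixing, and its law on $C[0,T]$ has full support. Apply the ergodic theorem for the unit shift to (\ref{eq:sweep}) with $\delta/2$ in place of $\delta$. A solution with another initial value differs from the stationary one by a decaying exponential. Finally, it suffices to consider rational $\delta$. \qed
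\end{pf}

\begin{thm}\label{thm:main}
Consider case A, B or C, with any $a,g,\varepsilon,b,h,\gamma>0$ and $c\ge0$.
\par\noindent(i) The point $(p_*,z_*)$ is Lyapunov stable, uniformly over all noise paths and initial headings.
\par\noindent(ii) For every admissible initial condition, almost surely $(p,z)\to(p_*,z_*)$. In particular,
\[
r_c(t)\to r^*,\qquad v(t)\to0 .
\]
If the field is bounded below, this holds for every initial condition.
\par\noindent(iii) Suppose also that $F'(N_*)$ exists and is negative. Then there is a deterministic $\lambda_0>0$ such that, for every admissible initial condition,
\[
\limsup_{t\to\infty}\frac1t\log\big(|p-p_*|+|z-z_*|+|v|\big)\le-\lambda_0\quad\text{a.s.}
\]
In particular, the path of the vehicle center has finite length.
\end{thm}
\begin{pf}
By (\ref{eq:pd}), the sets $\{V<\delta\}$ form a neighborhood basis of $(p_*,z_*)$. By (\ref{eq:Vdot}), they are forward invariant for every heading. This proves (i).

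For (ii), Lemma~\ref{lem:sweep} gives $n_i\to\infty$ such that $a\eta(n_i+\tau)\to2\pi\tau$ uniformly on $[0,1]$. By Lemma~\ref{lem:bounded}, we may pass to a subsequence along which $(p,z,\hat\theta\bmod2\pi)(n_i)$ converges to some $(\bar p,\bar z,\bar\theta)$. The derivatives of $p$, $z$ and $\hat\theta$ are bounded by a constant times $|\xi|$. By (\ref{eq:xi0}), the convergence is therefore uniform over $[n_i,n_i+1]$. Consequently,
\[
\xi(n_i+\tau)\to F\big(\rho(\bar p,\bar\theta+2\pi\tau)\big)-\bar z
\]
uniformly on $[0,1]$. By (\ref{eq:xi0}) again, the limit is identically zero. Since $F$ is injective, $\rho(\bar p,\cdot)$ is constant. Lemma~\ref{lem:planar}(iii) gives $\bar p=p_*$ and $\bar z=z_*$. Thus $V\to0$ along $n_i$. As $V$ is nonincreasing, $V\to0$ as $t\to\infty$, and (\ref{eq:pd}) proves (ii).

Part (iii) is proved in Appendix~\ref{app:exp}. \qed
\end{pf}

Condition (\ref{eq:adm}) involves the unknown field, but the vehicle can enforce it.

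\begin{cor}\label{cor:init}
In each case, let $r_c(0)$ be arbitrary, with $S(0)=R^2I$ in case B and $m(0)=0$ in case C. Before starting, turn in place and record $J$ at four headings spaced by $\pi/2$. If $z(0)$ is at most the smallest of these readings, the initial condition is admissible.
\end{cor}
\begin{pf}
We may assume $F_\infty=-\infty$. In each case the mean of $\rho(p(0),\cdot)$ over the four headings is $N(p(0))$. At one of them, therefore, $J\le F(\rho)\le F(N(p(0)))$. Hence $\sigma(z(0))\ge N(p(0))$. Since $\sigma$ is strictly decreasing, (\ref{eq:adm}) holds. \qed
\end{pf}

In cases A and B one can instead feed the controller with $\ee^J$. The new profile is bounded below, so every initial condition becomes admissible.

\begin{cor}\label{cor:periodic}
Theorem~\ref{thm:main} remains true if $a\eta$ is replaced by a nonconstant continuous periodic function, and $\sin\eta$ by a bounded continuous function of time. In particular, case A covers the sinusoidal scheme of \cite{Ghods} with zero bias, at every frequency.
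\end{cor}
\begin{pf}
Lemmas~\ref{lem:planar} and \ref{lem:bounded} are unchanged. Use successive periods in place of the windows of Lemma~\ref{lem:sweep}. The limiting heading covers an interval. Since $\rho(p,\cdot)$ is analytic, it is constant if it is constant on that interval, and (ii) follows as before. The regressor $\varphi$ of Appendix~\ref{app:exp} is also analytic. Its Gram matrix over one period is thus positive definite for each frozen $\hat\theta$, and uniformly so by compactness. This is all that the proof of (iii) needs. \qed
\end{pf}

\subsection{Necessary Conditions for a Stop}
The next result shows why the bias must vanish, and why Scheme A must be modified for elliptical level sets. It does not use Assumption~\ref{as:field}.

\begin{thm}\label{thm:nec}
Consider Scheme A with any $V_c\in\mathbb R$ in any locally Lipschitz field $f$. Almost surely, the following implication holds. If the solution is global and $r_c(t)$ converges to a point $\bar r$, then $V_c=0$ and $f$ is constant on the circle of radius $R$ about $\bar r$.
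\end{thm}
\begin{pf}
If $r_c$ converges, then $J$ is bounded, and so are $z$ and $\xi$. Hence $z$ and $\hat\theta$ are Lipschitz in time. Fix an integer $T$, and choose $n_i\to\infty$ with $a\eta(n_i+\tau)\to2\pi\tau$ uniformly on $[0,T]$. By the Arzel\`a--Ascoli theorem, we may assume that $z(n_i+\cdot)$ and $\hat\theta(n_i+\cdot)\bmod 2\pi$ converge uniformly to functions $\bar z$ and $\bar\theta$. Then $\xi(n_i+\tau)$ converges uniformly to
\[
\bar\xi(\tau)=f\big(\bar r+Ru(\bar\theta(\tau)+2\pi\tau)\big)-\bar z(\tau).
\]
The velocities $\dot r_c(n_i+\cdot)$ also converge uniformly. Their limit is zero because $r_c$ converges. Thus $\bar\xi\equiv-V_c/b$, and
\[
h|V_c|T/b=|\bar z(T)-\bar z(0)|\le2\sup_t|z(t)| .
\]
Since $T$ is arbitrary, $V_c=0$. Then $\bar\xi\equiv0$, so $\bar z$ and $\bar\theta$ are constant. The formula for $\bar\xi$ shows that $f$ is constant on the circle. \qed
\end{pf}

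For a field that satisfies Assumption~\ref{as:field} and is bounded below, Theorems~\ref{thm:main} and \ref{thm:nec} give a dichotomy. The controller of \cite{Lin} stops with probability one if $V_c=0$ and $Q$ is a multiple of $I$. Otherwise it stops with probability zero.

\subsection{Convergence Rate for Circular Level Sets}
Since the gains are now unrestricted, we can ask what is gained by raising them. In case A, put
\[
\kappa=h+2bR|F'(R^2)|,\qquad \alpha=\sqrt{1-h/\kappa},\qquad
D=\frac{a^2g^2}{\varepsilon},\qquad \nu=\frac1{\sqrt2\,ag}.
\]
Here $\kappa$ is the loop gain, and $D$ is the quadratic variation of the heading per unit time.

\begin{thm}\label{thm:rate}
In case A, suppose that $F'(R^2)$ exists and is negative. Let the initial condition be admissible, with $(x(0),z(0))\ne(0,z_*)$. Almost surely, every limit point $\lambda$ of $-t^{-1}\log(|x|+|z-z_*|)$ as $t\to\infty$ satisfies
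\[
\frac{\alpha^4(1-\alpha^2)^4}{(5+4\nu)^6}\;\le\;\frac{\lambda}{\min(\kappa,D)}\;\le\;\frac{5+4\nu^2}{\alpha^2}.
\]
\end{thm}
\begin{pf}
See Appendix~\ref{app:rate}.
\end{pf}

The constants are not optimized. They do not depend on $\varepsilon$ or $c$, and they are unchanged when $b$ and $h$ are scaled together. Under this scaling, the rate is of order $\kappa$ until $\kappa$ reaches $D$, and of order $D$ for all larger gains.

A smooth perturbation behaves differently. If $|\dot\theta|\le\Omega$ and $\kappa\ge4\Omega$, the linearized loop has solutions whose decay rate is at most $4\Omega^2/\kappa$ (Remark~\ref{rem:smooth}). This is an instance of the known slowdown of gradient estimators at high gain \cite{Chitour}. The lower bound for $\kappa\to\infty$ therefore relies on the ideal white noise in (\ref{eq:common}).

\section{Examples}\label{sec:examples}
The values below are computed from the formulas above, not from simulation.

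\subsection{Circular Level Sets}
The fields $\exp(-|r-r^*|^2)$, $\exp(-|r-r^*|)$ and $1/(1+|r-r^*|^2)$ are bounded below. In each, Scheme A with $V_c=0$ converges exponentially from every initial condition. The second field is not even differentiable at the source. For $F(\rho)=-A\log(1+\rho)$ with $0<bA\le hR$, the integral in (\ref{eq:adm}) diverges, so convergence is again global.

For $F(\rho)=f^*-q_r\rho$, condition (\ref{eq:adm}) becomes
\[
z(0)<f^*-q_r\big(|x(0)|^2+R^2\big)+hR/b .
\]
The circular example of \cite{Lin} has $f^*=0$, $q_r=1.5$, $R=0.1$, $b=h=2$ and $x(0)=(1,1)$. The condition is $z(0)<-2.915$, and the smallest reading along the coordinate directions is $-3.315$. With $a=2$, $g=1$ and $\varepsilon=0.01$, we have $\kappa=2.6$ and $D=400$, so the gains are far below saturation.

Lemma~\ref{lem:bounded} is false without some condition of this kind. Take $F(\rho)=-\rho$ and $\eta\equiv0$, and point the vehicle at the source. The distance $L$ from sensor to source satisfies
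\[
\dot L=bL^2+bz(0)-h\big(L-L(0)\big).
\]
If $L(0)>h/(2b)$ and $z(0)>-L(0)^2$, the vehicle backs away to infinity in finite time. We do not know whether (\ref{eq:adm}) can be dropped for almost every noise path.

\subsection{Elliptical Level Sets}
The elliptical example of \cite{Lin} is quadratic, with $Q={\rm diag}(3,1)$ and $R=0.1$. Scheme A almost surely fails to stop in this field, whatever the bias. Initialized as in Corollary~\ref{cor:init}, Schemes B and C both converge exponentially to the source from every position. In Scheme B the limiting sensor ellipse has semi-axes $3^{-1/4}R$ and $3^{1/4}R$. In Scheme C, $m\to(-0.005/\gamma,0)$.

\section{Conclusion}
In a circular field, the velocity-regulated source seeker with zero bias dissipates the function (\ref{eq:V}) along every sample path. If the field is bounded below, or the filter is suitably initialized, the vehicle stops exactly at the source for all gains. An adaptive sensor distance extends this to elliptical level sets with an unknown profile. Two extra filter states extend it to quadratic fields with a fixed sensor. We have assumed noise-free readings and a vehicle that can reverse. Measurement noise, and an elliptical result that combines a fixed sensor with an arbitrary profile, are not treated here.

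\appendix
\section{Proof of Theorem~\ref{thm:main}(iii)}\label{app:exp}
\subsection{Local Coordinates}
We construct smooth coordinates $y$ centered at $(p_*,z_*)$ such that, uniformly in $\theta$,
\begin{equation}\label{eq:local}
\xi=-\varphi(\theta)^Ty+o(|y|),\qquad \dot y=\xi\varphi(\theta)+o(|y|).
\end{equation}
The vector $\varphi$ will be analytic and $2\pi$-periodic, with linearly independent components. Put $G=-F'(N_*)$ and $\tilde z=z-z_*$, so that $\xi=-G(\rho-N_*)-\tilde z+o(|\rho-N_*|)$.

In case A, $\rho-N_*=2Ru^Tx+|x|^2$. Take
\[
y=\big(\sqrt{2G/\beta}\,x,\ \tilde z/\sqrt h\big),\qquad
\varphi=\big(\sqrt{2G\beta}\,Ru,\ \sqrt h\big).
\]

In case B, let $H=(Q/N_*)^{1/2}$. The matrix $HSH$ has determinant one, so for a unique $E\in\mathbb R^2$,
\[
HSH=\sqrt{1+|E|^2}\,I+\begin{pmatrix}E_1&E_2\\E_2&-E_1\end{pmatrix}.
\]
Define $\vartheta$ by $u(\vartheta)=Hu/|Hu|$. The map $\theta\mapsto\vartheta$ is an analytic diffeomorphism of the circle. We have $\ell Hu=\tilde\ell\,u(\vartheta)$, where $\tilde\ell^{-2}=\sqrt{1+|E|^2}-E^Tu(2\vartheta)$. Therefore
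\begin{gather*}
\rho/N_*=1+2u(\vartheta)^THx+E^Tu(2\vartheta)+O(|x|^2+|E|^2),\\
H\dot x=\beta\xi\tilde\ell\,u(\vartheta),\qquad
\dot E=\beta\xi\big(\tilde\ell^2u(2\vartheta)-E\big).
\end{gather*}
With $G_1=GN_*$, take
\begin{align*}
y&=\big(\sqrt{2G_1/\beta}\,Hx,\ \sqrt{G_1/\beta}\,E,\ \tilde z/\sqrt h\big),\\
\varphi&=\big(\sqrt{2G_1\beta}\,u(\vartheta),\ \sqrt{G_1\beta}\,u(2\vartheta),\ \sqrt h\big).
\end{align*}

In case C, $G=1$, and the linear part of $\rho-N_*$ is $2Ru^TQx+2\gamma(m-m_*)^T(u_2-m_*)$. Take
\begin{align*}
y&=\big(\sqrt{2/\beta}\,Q^{1/2}x,\ \sqrt{2\gamma/\beta}\,(m-m_*),\ \tilde z/\sqrt h\big),\\
\varphi&=\big(\sqrt{2\beta}\,RQ^{1/2}u,\ \sqrt{2\gamma\beta}\,(u_2-m_*),\ \sqrt h\big).
\end{align*}
Substitution gives (\ref{eq:local}) in each case. The components of $\varphi$ are independent because the constant, first and second harmonics are.

\subsection{Contraction}
The Gram matrix $\int_0^1\varphi\varphi^T(\theta_0+2\pi\tau)\dd\tau$ is positive definite and independent of $\theta_0$. So there are $\mu,\delta>0$ such that the Gram matrix is at least $\mu I$ for any heading that stays within $2\delta$ of such a ramp. Call $n$ \emph{good} if (\ref{eq:sweep}) holds with $T=1$. By (\ref{eq:xi0}), $\hat\theta$ varies by less than $\delta$ on $[n,n+1]$ for large $n$. Hence $\int_n^{n+1}\varphi\varphi^T\dd t\ge\mu I$ for all large good $n$.

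On $[n,n+1]$, let $w$ solve $\dot w=-\varphi\varphi^Tw$ with $w(n)=y(n)$. Put $A^2=\int_n^{n+1}(\varphi^Tw)^2\dd t$ and $K=\max|\varphi|^2$. Then
\[
|w(n+1)|^2=|w(n)|^2-2A^2,\qquad |w(t)-w(n)|\le\sqrt K A .
\]
For large good $n$, it follows that
\[
\sqrt\mu\,|w(n)|\le\|\varphi^Tw(n)\|_{L^2[n,n+1]}\le(1+K)A .
\]
Thus $|w(n+1)|\le\chi|w(n)|$ for a deterministic $\chi\in(0,1)$.

The linear flow is nonexpansive, and $y\to0$ by part (ii). By (\ref{eq:local}) and Gronwall's inequality, $|y(t)-w(t)|=o(|y(n)|)$ uniformly on $[n,n+1]$. Hence $|y(t)|\le(1+o(1))|y(n)|$ on every window, and $|y(n+1)|\le(\chi+o(1))|y(n)|$ for good $n$. Lemma~\ref{lem:sweep} gives
\[
\limsup_{t\to\infty}t^{-1}\log|y(t)|\le d(1,\delta)\log\chi<0 .
\]
Since $|v|=O(|y|)$, the proof is complete. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
Use the coordinates of case A in Appendix~\ref{app:exp}. By uniqueness of solutions, $y$ never vanishes. We have $\varphi=\sqrt\kappa\,\omega$ with the unit vector $\omega=(\alpha u,\sqrt{1-\alpha^2})$. Write $\hat y=y/|y|=(\hat y_\perp,\hat y_3)$, and set
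\[
s=\omega^T\hat y,\qquad X=u^T\hat y_\perp,\qquad P=u(\theta+\pi/2)^T\hat y_\perp .
\]
Then $X^2+P^2+\hat y_3^2=1$, and
\[
\partial_\theta s=\alpha P,\qquad \partial_\theta X=P,\qquad \partial_\theta P=-X .
\]
Put $Z=-a\eta/\varepsilon$. As $t\to\infty$, (\ref{eq:local}) and Theorem~\ref{thm:main}(ii) give
\begin{gather*}
\frac{\dd}{\dd t}\log|y|=-\kappa s^2+o(1),\qquad
\dot{\hat y}=-\kappa s\omega+\kappa s^2\hat y+o(1),\\
\dd\theta=\sqrt D\,\dd W+(Z+o(1))\dd t .
\end{gather*}
Fix a limit point $\lambda$. Choose times $t_i\to\infty$ that realize it, and along which the finitely many time averages used below converge. Denote their limits by $\langle\cdot\rangle$. Then $\lambda=\kappa\langle s^2\rangle$, and the ergodic theorem gives $\langle Z^2\rangle=\nu^2D^2$.

A smooth function of $(\hat y,\theta\bmod2\pi)$ is bounded, and its martingale part is almost surely $o(t)$. Its It\^o drift therefore has zero time average. We apply this to three functions, omitting $o(1)$ terms.

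\subsection{Lower Bound}
The drifts of $s^2$ and $P^2$ are, respectively,
\begin{gather}
-2\kappa s^2(1-s^2)+2\alpha sPZ+D(\alpha^2P^2-\alpha sX),\label{eq:drift}\\
2\kappa s^2P^2-2PXZ+D(X^2-P^2).\notag
\end{gather}
Taking time averages and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:two}
\alpha^2\langle P^2\rangle\le\frac{2\lambda}D+(1+2\nu)\langle s^2\rangle^{1/2},\qquad
\langle X^2\rangle\le\langle P^2\rangle+2\nu\langle P^2\rangle^{1/2}.
\end{equation}
Also $(1-\alpha^2)\hat y_3^2=(s-\alpha X)^2\le2s^2+2\alpha^2X^2$, which implies
\begin{equation}\label{eq:three}
1-\alpha^2\le2X^2+P^2+2s^2 .
\end{equation}
Let $\Lambda=\lambda/\min(\kappa,D)$. We may assume $\Lambda\le1$. Both $\langle s^2\rangle$ and $\lambda/D$ are at most $\Lambda$, so (\ref{eq:two}) gives $\alpha^2\langle P^2\rangle\le(3+2\nu)\Lambda^{1/2}$. By (\ref{eq:two}) and (\ref{eq:three}),
\[
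1-\alpha^2\le(3+4\nu)\langle P^2\rangle^{1/2}+2\Lambda\le(5+4\nu)^{3/2}\Lambda^{1/4}/\alpha .
\]
This is the lower bound.

\subsection{Upper Bound}
Let $M=1-s^2$ and $\delta=4D/\kappa$. The component of $\hat y$ orthogonal to $\omega$ has length $\sqrt M$, so $P^2\le M$ and $|X-\alpha s|\le\sqrt M$. By (\ref{eq:drift}), the drift of $\log(M+\delta)$ is
\[
\frac{2\kappa s^2M-2\alpha sPZ-D\alpha^2P^2+D\alpha sX}{M+\delta}-\frac{2D\alpha^2s^2P^2}{(M+\delta)^2}.
\]
The last fraction is at most $\kappa s^2M/(2(M+\delta))$, and $D\alpha^2P^2/(M+\delta)\le D$. Moreover,
\begin{align*}
-2\alpha sPZ+D\alpha sX&\ge D\alpha^2s^2-(2|Z|+D)|s|\sqrt M\\
&\ge D\alpha^2s^2-\frac\kappa2s^2M-\frac{(2|Z|+D)^2}{2\kappa}.
\end{align*}
The drift is therefore at least
\[
s^2\,\frac{\kappa M+D\alpha^2}{M+\delta}-D-\frac{(2|Z|+D)^2}{8D}
\;\ge\;\frac{\alpha^2\kappa s^2}4-\frac{5D}4-\frac{Z^2}D .
\]
Taking time averages gives $\lambda\le(5+4\nu^2)D/\alpha^2$. Together with $\lambda\le\kappa$, this proves the upper bound. \qed

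\begin{rem}\label{rem:smooth}
For the linear system $\dot y=-\varphi\varphi^Ty$ with $|\dot\theta|\le\Omega$, we have $\dot s=-\kappa s(1-s^2)+\alpha P\dot\theta$. If $\kappa\ge4\Omega$, the set $|s|\le2\Omega/\kappa$ is forward invariant. Solutions that start in it satisfy $|y(t)|\ge|y(0)|\exp(-4\Omega^2t/\kappa)$.
\end{rem}

\begin{thebibliography}{99}
\bibitem{Abdelgalil} M. Abdelgalil and J. I. Poveda. Initialization-free Lie-bracket extremum seeking in $\mathbb R^n$. arXiv:2401.11319, 2024.
\bibitem{Akimoto} Y. Akimoto. Analysis of a natural gradient algorithm on monotonic convex-quadratic-composite functions. arXiv:1204.4141, 2012.
\bibitem{Anderson} B. D. O. Anderson. Exponential stability of linear equations arising in adaptive identification. \emph{IEEE Trans. Automat. Control}, 22, 1977.
\bibitem{Chitour} Y. Chitour, P. Mason and D. Prandi. Worst exponential decay rate for degenerate gradient flows subject to persistent excitation. arXiv:2006.02935, 2020.
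\bibitem{Cochran} J. Cochran and M. Krstic. Nonholonomic source seeking with tuning of angular velocity. \emph{IEEE Trans. Automat. Control}, 54, 2009.
\bibitem{Ghods} N. Ghods and M. Krstic. Speed regulation in steering-based source seeking. \emph{Automatica}, 46, 2010.
\bibitem{Glasmachers} T. Glasmachers and O. Krause. Convergence analysis of the Hessian estimation evolution strategy. arXiv:2009.02732, 2020.
\bibitem{Grushkovskaya} V. Grushkovskaya, A. Zuyev and C. Ebenbauer. On a class of generating vector fields for the extremum seeking problem: Lie bracket approximation and stability properties. \emph{Automatica}, 94, 2018.
\bibitem{Hansen} N. Hansen. The CMA evolution strategy: A tutorial. arXiv:1604.00772, 2016.
\bibitem{Servo} D. James-Kavanaugh, P. McNamee, Q. Wang and Z. Nili Ahmadabadi. Servos for local map exploration onboard nonholonomic vehicles for extremum seeking. arXiv:2509.16365, 2025.
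\bibitem{Lin} J. Lin, S. Song, K. You and M. Krstic. Stochastic source seeking with forward and angular velocity regulation. arXiv:1611.04762, 2016.
\bibitem{Liu} S.-J. Liu and M. Krstic. Stochastic source seeking for nonholonomic unicycle. \emph{Automatica}, 46, 2010.
\bibitem{Suttner} R. Suttner. Extremum seeking control with an adaptive dither signal. \emph{Automatica}, 101, 2019.
\bibitem{Wang} B. Wang. Nonholonomic source seeking by torque tuning: Local and semi-global feedbacks. arXiv:2607.02458, 2026.
\bibitem{Yang} X. Yang, F. Dong and B. Zhou. Dual-channel source seeking for nonholonomic vehicles: From persistent drift to adaptive tracking. arXiv:2612.38540, 2026.
\bibitem{Yilmaz} C. T. Yilmaz, M. Diagne and M. Krstic. Exponential and prescribed-time extremum seeking with unbiased convergence. arXiv:2401.00300, 2024.
\bibitem{Zhang} C. Zhang, D. Arnold, N. Ghods, A. Siranosian and M. Krstic. Source seeking with non-holonomic unicycle without position measurement and with tuning of forward velocity. \emph{Systems \& Control Letters}, 56, 2007.
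\end{thebibliography}

\end{document}
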